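# Three orders of minimax bias for functional Markov series with exogenous outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fraction $\varepsilon$ of the terms of a stationary functional time series is replaced by outliers, whose times and values form an arbitrary stationary ergodic process independent of the series. We determine the order of the minimax asymptotic bias in three situations. The model consists of the Markov chains whose pair law has a density between two fixed positive bounds with respect to that of a given chain with a spectral gap. The target is any nonconstant functional that is Lipschitz in total variation of the pair law. Suppose that, at some lag, the joint law has a square integrable density with respect to the product of the marginals. Then the minimax bias is of order $\varepsilon$ if the law of two consecutive curves is equivalent to this product. It is of order $\varepsilon^{3/2}$ if that law is singular, as happens for curves cut from a continuous path with atomless marginal. If instead the joint law is singular at every lag, the bias is zero for all $\varepsilon<1/2$. These cases cover every reference chain that is a first order Gaussian functional autoregression with a spectral gap. Around a regular symmetric location–scale model, they apply, in integrated loss, to the robust regression with unknown scale and to the scale function.

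**Keywords:** Ergodic contamination · Functional autoregression · Minimax bias · Replacement outliers · Robust equivariant regression.

**Mathematics Subject Classification:** Primary 62G35 · Secondary 62M05, 62R10.

## 1. Introduction

Robust kernel regression on a functional covariate was introduced by Azzedine et al. (2008). It was extended to ergodic data by Gheriballah et al. (2013) and to unknown scale by Boente and Vahnovan (2015). Almanjahie et al. (2020) combine the two extensions, with curves obtained by cutting a continuous time process into pieces. Their stated interest is in robustness, dependence and the functional nature of the data. Their theorems concern uncontaminated observations, and resistance to outliers is examined by simulation. This leaves a basic question. How much bias must a fraction $\varepsilon$ of outliers cause in a functional time series, and do dependence and infinite dimension change the answer?

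For independent observations the answer goes back to Huber (1964). Two laws can be contaminated into the same law exactly when their total variation distance is at most $\varepsilon/(1-\varepsilon)$. A regular parameter therefore has minimax bias of order $\varepsilon$; see Donoho and Liu (1988) and Chen et al. (2018).

For time series, the usual framework is the replacement model of Martin and Yohai (1986). Bias under contamination was studied for autoregressions by Martin and Yohai (1991), and robust ARMA estimators were constructed by Muler et al. (2009). Recent risk bounds for contaminated dependent data include Lecestre (2023) and Lovas and Tukora (2026). Maity and Mitra (2025) also give a lower bound, using a chain with one state.

Huber's argument does not carry over to a dependent series when the outliers are independent of it. Indeed, independent and identically distributed outliers multiply all lagged covariances by $(1-\varepsilon)^2$, so that ratios of such covariances are estimated without bias. To our knowledge, the order of the minimax bias over all estimators and all ergodic outlier processes independent of the series has not been determined before.

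We determine it for the Markov models of Section 3, which have a spectral gap, and for every nonconstant Lipschitz functional. The answer depends on how the joint law of two curves compares with the product of its marginals.

- If the two are equivalent at lag one, and there is a square integrable density at some lag, the minimax bias is of order $\varepsilon$.
- If they are singular at lag one, and there is a square integrable density at some lag, it is of order $\varepsilon^{3/2}$.
- If they are singular at all lags, it is zero for $\varepsilon<1/2$.

For instance, the model around the daily curves of an Ornstein–Uhlenbeck process has minimax bias of order $\varepsilon^{3/2}$. The model around the same process recorded on a finite grid has order $\varepsilon$. The faster order is attained, for bounded expectations, by an explicit estimator that does not use $\varepsilon$.

The main work is in the lower bounds, where two different chains must be given exactly the same observed law by outliers that cannot see the chain. We use a signed variant of the splitting of a transition kernel (Nummelin, 1978), commutator estimates of the kind known for product formulas (Childs et al., 2021), and Huber's construction repeated on nested blocks. The upper bounds use empirical characteristic functions, which have served for robust mean estimation before (Bahmani, 2021), the operator method of Nagaev (1957), and the selection rule of Yatracos (1985).

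Section 2 presents the contamination model and the estimator. Section 3 gives the hypotheses and Section 4 the main results. Sections 5 and 6 treat functional autoregressions and robust regression. Section 7 concludes. All proofs are in the Appendix.

## 2. The contamination model and the block estimator

Let $S=(S_t)_{t\in\mathbb Z}$ be a stationary process with law $P$ and values in a Polish space $\mathcal F$. A term $S_t$ may be a curve, or a curve together with a response. Write $\pi$ for the law of $S_0$ and $Q$ for the *pair law*, that of $(S_0,S_1)$.

A *contamination* is a sequence $V$ with values in $\mathcal F\cup\{*\}$ that is independent of $S$. We observe $W_1,\dots,W_n$, where
$$W_t=S_t\ \text{ if } V_t=*,\qquad W_t=V_t\ \text{ otherwise.}$$
Let $\mathcal V_\varepsilon$ be the class of stationary ergodic contaminations with $\Pr(V_0\ne *)\le\varepsilon$. Patches of any length are allowed.

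For a model $\mathcal P$ and a functional $\Theta$ from $\mathcal P$ to a metric space with distance $d$, the minimax bias is
$$B(\varepsilon)=\inf_{(\widehat\Theta_n)}\ \sup_{P\in\mathcal P,\,V\in\mathcal V_\varepsilon}\ \limsup_{n\to\infty}\ \mathrm E\,d\big(\widehat\Theta_n,\Theta(P)\big).$$
Two laws $P,P'$ are *confusable at level* $\varepsilon$ if, for some $V,V'\in\mathcal V_\varepsilon$, the observed process has the same law under $(P,V)$ and $(P',V')$. If both belong to $\mathcal P$, the triangle inequality then gives
$$B(\varepsilon)\ge \tfrac12\, d\big(\Theta(P),\Theta(P')\big).\tag{1}$$

A Borel set $J\subset\mathcal F^2$ is a *junction set* for $P$ if $Q(J)=1$ and
$$\pi\{x:(x,v)\in J\}=\pi\{x:(v,x)\in J\}=0\quad\text{for every }v\in\mathcal F.$$
If $S_t=(Z_{t+s})_{0\le s\le1}$ for a continuous stationary process $Z$ with atomless marginal, then $J=\{(x,y):x(1)=y(0)\}$ is one. More generally, a junction set exists whenever $Q\perp\pi\otimes\pi$. Take $J_0$ with $Q(J_0)=1$ and $(\pi\otimes\pi)(J_0)=0$, and delete from both coordinates the $\pi$-null set of points at which a section of $J_0$ has positive measure.

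Given $J$, call $t$ a *break* if $(W_t,W_{t+1})\notin J$. Almost surely, there is no break between two clean terms, and there is always one between a clean term and an outlier. Hence a block without breaks is entirely clean or consists entirely of outliers.

To estimate $Qf=\int f\,\mathrm dQ$ for a Borel function $f:\mathcal F^2\to[0,1]$, put
$$\widehat q=\max\big\{n^{-1/2},\ n^{-1}\#\{\text{breaks}\}\big\},\qquad L=\lfloor 1/(10\widehat q)\rfloor,\qquad \ell=L-1.$$
If $L<2$, set $\widehat Q_nf=0$. Otherwise form $\lfloor n/L\rfloor$ consecutive blocks of length $L$ and keep those without an internal break. For a kept block $b$, let $Z_b$ be $\ell^{-1/2}$ times the sum of $f(W_t,W_{t+1})$ over its $\ell$ pairs. Let $M$ be a median of the $Z_b$, and let $\widehat\varphi(v)$ be the average of $e^{iv(Z_b-M)}$. For a constant $u>0$, define
$$\widehat Q_nf=\frac1{\sqrt\ell}\left(M+\frac{8\operatorname{Arg}\widehat\varphi(u)-\operatorname{Arg}\widehat\varphi(2u)}{6u}\right),\tag{2}$$
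truncated to $[0,1]$, with $\operatorname{Arg}0=0$. The two frequencies cancel the skewness of the block sums, which could otherwise cause an error of order $1/L$.

## 3. Notations, hypotheses and comments

We write $P_A$ for the law of $(S_t)_{t\in A}$, $P_L=P_{[1,L]}$, and $P_{(j)}$ for the law of $(S_0,S_j)$. When it exists, $p_j$ is the density of $P_{(j)}$ with respect to $\pi\otimes\pi$. For a signed measure, $\|\nu\|$ is the mass of $|\nu|$, and $\mathrm{TV}(\nu,\nu')=\|\nu-\nu'\|/2$. For a Markov law, $T$ is the transition operator on $L^2(\pi)$ and $\Pi$ is the projection on the constants.

Two stationary Markov laws are *$\delta$-close* if their pair laws are equivalent and $|\log(\mathrm dQ'/\mathrm dQ)|\le\delta$. Fix a stationary Markov law $P^0$ and any $\eta>0$. The model is
$$\mathcal P=\{P:\ P\text{ is a stationary Markov law that is }\eta\text{-close to }P^0\}.$$
The letter $C$ denotes positive constants that may depend on $P^0$, $\eta$ and $\Theta$. The first five hypotheses concern $P^0$.

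**(A1)** $\|T^j-\Pi\|<1$ for some $j\ge1$.

**(A2)** For some $k\ge1$, the density $p_k$ exists and belongs to $L^2(\pi\otimes\pi)$.

**(A3)** $P^0_{(1)}$ is equivalent to $\pi\otimes\pi$.

**(A4)** $P^0_{(1)}\perp\pi\otimes\pi$.

**(A5)** $P^0_{(j)}\perp\pi\otimes\pi$ for every $j\ge1$.

**(A6)** (i) $d(\Theta(P),\Theta(P'))\le C\,\mathrm{TV}(Q,Q')$ on $\mathcal P$; and (ii) $\Theta$ is not constant on $\mathcal P$.

**Remark.** Hypothesis (A1) is what we call a spectral gap. It does not require reversibility. Together with (A2) it gives geometric $\beta$-mixing, while a chain satisfying (A5) is not $\beta$-mixing. Hypotheses (A1)–(A5) pass to all members of $\mathcal P$, and a junction set for $P^0$ is one for all of them. No smoothness or small ball condition is imposed.

## 4. Asymptotic results

The first result needs no Markov property. It shows that, for geometrically mixing series with a junction set, contamination at level $\varepsilon$ acts like Huber's contamination on blocks of length about $1/\varepsilon$.

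**Proposition 4.1** Let $P,P'$ be stationary laws.

(a) If they have a common junction set and are confusable at level $\varepsilon$, then $\mathrm{TV}(P_L,P'_L)\le2\varepsilon$ for every $L\le1/(2\varepsilon)$.

(b) If their $\beta$-mixing coefficients are at most $C_0\gamma^j$ with $\gamma<1$, then for every $L\ge2$ they are confusable at level $\mathrm{TV}(P_L,P'_L)+C'L^{-1}\log L$, where $C'$ depends only on $C_0$ and $\gamma$.

The main theorem gives exact orders, with no logarithmic factor.

**Theorem 4.2** Assume (A1) and (A6).

(a) Under (A2) and (A3), $B(\varepsilon)\asymp\varepsilon$ as $\varepsilon\to0$.

(b) Under (A2) and (A4), $B(\varepsilon)\asymp\varepsilon^{3/2}$ as $\varepsilon\to0$.

(c) Under (A5), $B(\varepsilon)=0$ for every $\varepsilon<1/2$, while $B(1/2)>0$.

The upper bounds do not need (A2) or (A6-ii).

The lower bounds come from the following statement, which holds for every close pair of laws.

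**Theorem 4.3** Assume (A1) and (A2), and let $P,P'\in\mathcal P$ be $\delta$-close.

(a) They are confusable at level $C\delta^{2/3}$.

(b) If (A3) also holds, they are confusable at level $C\delta$.

The upper bound of order $\varepsilon^{3/2}$ holds in finite samples.

**Theorem 4.4** Assume (A1) and (A4). There is $u>0$ for which the estimator (2) satisfies
$$\mathrm E\big(|\widehat Q_nf-Qf|-C\varepsilon^{3/2}\big)_+\le Cn^{-1/2}.$$
This holds for all $P\in\mathcal P$, all Borel $f:\mathcal F^2\to[0,1]$, all $n$ and $\varepsilon$, and all nonrandom contaminations with at most $\varepsilon n$ outliers in $[1,n]$.

The choice of $u$ requires only an integer $m$ such that $\|T^m-\Pi\|\le1/2$ on $\mathcal P$. For curves cut from a continuous path, the estimator uses no other information on the model.

## 5. Application to functional autoregressions

Let $P^0$ be the law of a stationary centered Gaussian process $S_{t+1}=\rho S_t+\xi_{t+1}$ in a separable Banach space, with $\xi_{t+1}$ independent of the past (Bosq, 2000). Let $R$ be the restriction of $T$ to the closure in $L^2(\pi)$ of the continuous linear functionals. Thus $R^j$ is the canonical correlation operator of $S_0$ and $S_j$.

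**Corollary 5.1** Hypothesis (A1) holds if and only if $R$ has spectral radius less than one. In that case, under (A6):

(a) if $R$ is Hilbert–Schmidt and $\|R\|<1$, then $B(\varepsilon)\asymp\varepsilon$;

(b) if this fails but some power of $R$ is Hilbert–Schmidt, then $B(\varepsilon)\asymp\varepsilon^{3/2}$;

(c) if no power of $R$ is Hilbert–Schmidt, then $B(\varepsilon)=0$ for $\varepsilon<1/2$.

All three cases occur. In a Hilbert space, take independent autoregressive coordinates with positive summable variances and coefficients $i^{-a}/2$, $i\ge1$. Then $a>1/2$ gives (a), $0<a\le1/2$ gives (b), and $a=0$ gives (c).

Stationary autoregressions in $\mathbb R^N$ with nondegenerate Gaussian noise belong to (a). For the process with covariance $e^{-|s-t|}$ cut into unit pieces, $R$ has rank one, norm one and spectral radius $e^{-1}$, so it belongs to (b). Recording each piece only at $1/N,2/N,\dots,1$ moves it to (a). The process $S_{t+1}=S_t/2+\xi_{t+1}$ with Wiener noise belongs to (c).

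## 6. Application to robust regression with unknown scale

Let $(X,Y)$ be a Borel function of $(S_0,S_1)$, with $X$ in a Polish space and $Y$ real. In forecasting, $X=S_0$ and $Y$ is a characteristic of the next curve. In regression, $(X,Y)=S_1$.

Let $\sigma_P(x)$ be the median absolute deviation about the median (MAD) of the law of $Y$ given $X=x$. With $\psi$ a Huber score, the robust equivariant regression $\theta_P(x)$ is the zero in $a$ of
$$\mathrm E_P\left[\psi\left(\frac{Y-a}{\sigma_P(x)}\right)\Big|\,X=x\right].$$
We use the distance $d(g,g')=\int|g-g'|\,\mathrm d\mu$, where $\mu$ is the law of $X$ under $P^0$.

**Corollary 6.1** Assume (A1). Suppose that, under $P^0$, $Y=r(X)+\varsigma(X)e$, where $\varsigma$ is positive and bounded, and $e$ is independent of $(S_0,X)$ with a continuous, positive, even density. Then, for each of the functionals $\theta_P$ and $\sigma_P$, the minimax bias is of order $\varepsilon$ under (A2) and (A3), of order $\varepsilon^{3/2}$ under (A2) and (A4), and zero for $\varepsilon<1/2$ under (A5).

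The lower bounds are not due to the size of $\mathcal P$. Suppose that $S_t=(X_t,Y_t)$ and $Y_t=a+r(X_t)+\varsigma e_t$, with independent Student errors that are independent of the Markov chain $(X_t)$. Changing the constants $a$ and $\log\varsigma$ by $\delta$ gives $C\delta$-close laws, because the Student location and scale scores are bounded. Theorem 4.3 therefore gives the same lower bounds when only $a$ or only $\varsigma$ is unknown.

## 7. Conclusion and future research

In the Markov models considered here, singular dependence between curves changes the order of the bias that exogenous outliers can cause. Dependence with a positive transition density does not, however strong it is.

The gains require exactly observed curves, and outliers that replace whole terms independently of the clean series. They do not cover, for example, a false response attached to a true curve. Three questions remain open: the exact constants, the chains whose pair law is neither equivalent nor singular to the product law, and the orders that arise under long memory.

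## Appendix

A *scheme* on $[1,L]$ is the law of a random element of $(\mathcal F\cup\{*\})^L$. Its *rate* is the expected proportion of entries different from $*$. A scheme acts on measures on $\mathcal F^L$ as a Markov kernel, and a composition of schemes is a scheme. Operators on measures are written on the left and carry the norm induced by $\|\cdot\|$. To *blank* a term is to replace it by a fixed point of $\mathcal F$. By blanking everything, any two laws are confusable at any level $\varepsilon\ge1$.

We begin with two lemmas that are used throughout.

**Lemma A.1** Under (A1), there is $m$ such that $\|T^m-\Pi\|\le1/2$ for all $P\in\mathcal P$. Hence, with $\gamma=2^{-1/m}$,
$$\|T^j-\Pi\|\le2\gamma^j,\qquad j\ge0.\tag{3}$$
If (A2) also holds, then, uniformly on $\mathcal P$,
$$\|p_j-1\|_2=\|T^j-\Pi\|_{\rm HS}\le C\gamma^j,\qquad j\ge k.\tag{4}$$

**Proof of Lemma A.1** For $P\in\mathcal P$, the density of $\pi$ with respect to the marginal of $P^0$ lies between $e^{-\eta}$ and $e^{\eta}$. That of $P_{(j)}$ with respect to $P^0_{(j)}$ lies between $e^{-(2j-1)\eta}$ and $e^{(2j-1)\eta}$. Take $j$ as in (A1), and let $\rho_0<1$ be the norm appearing there. If $f,g$ have mean zero and variance one under $\pi$, then
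$$\mathrm E_P\big(f(S_0)-g(S_j)\big)^2\ge e^{-(2j-1)\eta}(1-\rho_0)\big(\mathrm{Var}_{P^0}f+\mathrm{Var}_{P^0}g\big)\ge2e^{-2j\eta}(1-\rho_0).$$
Thus $\|T^j-\Pi\|\le1-e^{-2j\eta}(1-\rho_0)$, and (3) follows by taking powers. Under (A2), the same density bounds give $\|p_k\|_2\le C$. Then (4) follows from $T^j-\Pi=(T^k-\Pi)(T^{j-k}-\Pi)$. □

By the Markov property, (3) also bounds the correlation between any function of $(S_s)_{s\le t}$ and any function of $(S_s)_{s\ge t+j}$. Likewise, (4) gives geometric $\beta$-mixing.

**Lemma A.2** Let $P,P'$ be stationary and let $G,G'$ be schemes on $[1,L]$ of rate at most $r$. Put $L_j=2^jL$ and choose integers $0\le g_j<L_j$. With $I_j=[1,L_j]$ and $I_j'=[L_j+g_j+1,2L_j]$, let
$$\Gamma_j=P_{I_j\cup I'_j}-P_{I_j}\otimes P_{I'_j},$$
and define $\Gamma_j'$ from $P'$ in the same way. Then $P,P'$ are confusable at level $r+\sum_{j\ge0}(g_j/L_j+\tau_j)$, for nonnegative numbers $\tau_j$ satisfying
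$$\tau_0\le\mathrm{TV}(GP_L,G'P'_L),\qquad 2\tau_{j+1}\le\|\Gamma_j\|+\|\Gamma'_j\|.\tag{5}$$
If $G=G'$, they also satisfy
$$2\tau_{j+1}\le\|\Gamma_j-\Gamma'_j\|+2\Delta_j\|\Gamma_j\|,\qquad\text{where }\Delta_0=2\tau_0,\quad\Delta_{j+1}=2\Delta_j+2\tau_{j+1}.\tag{6}$$

**Proof of Lemma A.2** We construct schemes $G_j,G'_j$ on $[1,L_j]$ such that
$$G_jP_{L_j}=G'_jP'_{L_j}.\tag{7}$$
Let $\widetilde G_j$ apply $G$ if $j=0$, or $G_{j-1}\otimes G_{j-1}$ if $j\ge1$, and then blank the first $g_j$ terms. Define $\widetilde G'_j$ similarly. Put
$$\nu_j=\widetilde G_jP_{L_j},\qquad \nu'_j=\widetilde G'_jP'_{L_j},\qquad\tau_j=\mathrm{TV}(\nu_j,\nu_j').$$
The scheme $G_j$ applies $\widetilde G_j$ and then, with probability $\tau_j/(1+\tau_j)$, overwrites the whole block by a draw from $(\nu'_j-\nu_j)^+/\tau_j$. The scheme $G'_j$ does the same with $\widetilde G'_j$ and $(\nu_j-\nu'_j)^+/\tau_j$. Both outputs have law $(\nu_j\vee\nu_j')/(1+\tau_j)$, which proves (7).

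The kernels $G_j,G_j'$ ignore their first $g_j$ inputs. Their tensor squares may therefore be applied to measures on $\mathcal F^{I_j\cup I'_j}$. By (7) and stationarity, the contributions of the product measures cancel, so
$$2\tau_{j+1}\le\big\|(G_j\otimes G_j)\Gamma_j-(G'_j\otimes G'_j)\Gamma_j'\big\|.$$
This gives (5). If $G=G'$, induction gives $\|G_j-G'_j\|\le\Delta_j$, and (6) follows.

It remains to obtain stationary contaminations. We may assume that the series in the statement converges. Choose $\omega$ from the Haar measure of the odometer $\varprojlim\mathbb Z/L_j\mathbb Z$. Let the blocks of level $j$ start at the times congruent to $\omega$ modulo $L_j$. Perform stages $0,\dots,j$ of the construction in these nested blocks. The blocks starting at $t$ take their randomness from the $t$-th term of an independent and identically distributed sequence. Call the resulting contamination $V^{(j)}$.

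For $j\ge1$ we have $\Pr(V_0^{(j)}\ne V_0^{(j-1)})\le g_j/L_j+\tau_j$. By the Borel–Cantelli lemma, each coordinate is eventually constant. The limit $V$ has rate at most the stated level. It is a factor of the product of an ergodic rotation and a Bernoulli shift, so it is stationary and ergodic. Construct $V'$ in the same way.

A fixed finite window lies inside one block of level $j$ with probability tending to one. Given such an $\omega$, (7) shows that the observations in the window have the same law under $(P,V^{(j)})$ and $(P',V'^{(j)})$. Letting $j\to\infty$ completes the proof. □

**Proof of Proposition 4.1** (a) Restrict the common law of $(W_1,\dots,W_L)$ to the event that there is no break. Such a window is entirely clean or entirely replaced, so
$$aP_L+\nu=a'P'_L+\nu',$$
where $a,a'\ge1-L\varepsilon\ge1/2$ and $\nu,\nu'$ are positive measures of mass at most $\varepsilon$. Suppose that $a\ge a'$. For every event $A$,
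$$a\big(P_L(A)-P'_L(A)\big)\le aP_L(A)-a'P'_L(A)\le\nu'(A)\le\varepsilon.$$

(b) In Lemma A.2 take $g_j=a(j+\lceil\log L\rceil)$, where the integer $a$ satisfies $\gamma^a\le e^{-1}$. Then $\sum g_j/L_j=O(L^{-1}\log L)$. If some $g_j\ge L_j$, this sum is at least one and there is nothing to prove. Otherwise (5) gives $\sum_{j\ge1}\tau_j=O(1/L)$. Thus, for any schemes $G,G'$ of rate at most $r$, the laws are confusable at level
$$r+\mathrm{TV}(GP_L,G'P'_L)+C'L^{-1}\log L.\tag{8}$$
Take $G$ and $G'$ equal to the identity. □

**Proof of Theorem 4.2** We use Theorems 4.3 and 4.4, which are proved below.

*Lower bounds.* Choose $P,P^*\in\mathcal P$ with $d_0=d(\Theta(P),\Theta(P^*))>0$. For $0\le i\le N$, the measure $(1-i/N)Q+(i/N)Q^*$ has equal marginals and is the pair law of a member of $\mathcal P$. Consecutive members are $C/N$-close. By the triangle inequality, the values of $\Theta$ at some consecutive pair are at distance at least $d_0/N$.

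By Theorem 4.3, this pair is confusable at level $\varepsilon$ for an $N$ of order $\varepsilon^{-1}$ in case (a), and of order $\varepsilon^{-3/2}$ in case (b). Now apply (1).

Next, choose at each time by a fair coin between independent paths of $P$ and $P^*$. The result is a contamination of either law at level $1/2$. Hence $B(1/2)>0$.

*Upper bounds.* Let $\varepsilon_n$ be the proportion of outliers in $[1,n]$. In each case we first find estimators, for all Borel $f$ with values in $[0,1]$, such that
$$\mathrm E\Big[\big(|\widehat Q_nf-Qf|-b(\varepsilon_n)\big)_+\,\Big|\,V\Big]\le Cn^{-1/2}.\tag{9}$$
In case (a), the sample mean satisfies (9) with $b(x)=Cx$, by (3). In case (b), Theorem 4.4 gives $b(x)=Cx^{3/2}$.

In case (c), construct a junction set $J_j$ for each $P^0_{(j)}$ as in Section 2. Join $s<t$ when $(W_s,W_t)\in J_{t-s}$. Almost surely, the clean times are all joined to each other, and none is joined to an outlier. If $\varepsilon_n<1/2$, they form the largest connected component. Average $f$ over the consecutive pairs in that component, or return zero if there are none. Fix $\varepsilon'\in(\varepsilon,1/2)$. When $\varepsilon_n\le\varepsilon'$, there are at least $(1-2\varepsilon')n-1$ such pairs, and their positions are determined by $V$. By (3), inequality (9) holds with $b(x)=\mathbb 1\{x>\varepsilon'\}$ and $C$ depending on $\varepsilon'$.

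Since $L^1(Q^0)$ is separable, there are $P^1,P^2,\dots\in\mathcal P$ whose pair laws $Q^1,Q^2,\dots$ are dense in total variation among those of $\mathcal P$. Put $N=\lfloor n^{1/8}\rfloor$. Let $\mathcal Y$ be the set of indicators of $\{\mathrm dQ^i/\mathrm dQ^0>\mathrm dQ^j/\mathrm dQ^0\}$ for $1\le i,j\le N$. Choose $\widehat\jmath\in[1,N]$ to minimize $\max_{f\in\mathcal Y}|Q^jf-\widehat Q_nf|$. The distance between any two candidates is attained on $\mathcal Y$, so the triangle inequality gives
$$\mathrm{TV}(Q^{\widehat\jmath},Q)\le3\min_{1\le j\le N}\mathrm{TV}(Q^j,Q)+2\max_{f\in\mathcal Y}|\widehat Q_nf-Qf|.$$
The first term tends to zero. By (9), the maximum has expectation at most $\mathrm Eb(\varepsilon_n)+CN^2n^{-1/2}$. By the ergodic theorem, $\varepsilon_n$ converges almost surely to a number that is at most $\varepsilon$. Hypothesis (A6-i) now shows that $\Theta(P^{\widehat\jmath})$ has asymptotic risk at most $Cb(\varepsilon)$. □

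**Proof of Theorem 4.3** We may assume that $\delta$ is small.

(a) Apply Lemma A.2 with $G=G'$ the identity, $L=\lceil\delta^{-2/3}\rceil$ and $g_j=a(j+1)$. Put $w=\delta\sqrt L$. By Lemma A.3 below, $\tau_0\le Cw$, and for a sufficiently large fixed integer $a$,
$$\|\Gamma_j\|\le8^{-j},\qquad\|\Gamma_j-\Gamma'_j\|\le8^{-j}2^{j/2}w.$$
For small $\delta$ we have $L>a$, so that $g_j<L_j$. Inequality (6) gives $\Delta_{j+1}\le4\Delta_j+w$. Hence $\Delta_j\le C4^jw$, and (6) again gives $\tau_{j+1}\le C2^{-j}w$. The level in Lemma A.2 is thus at most $C(L^{-1}+\delta\sqrt L)\le C\delta^{2/3}$.

(b) Take the schemes of Lemma A.5 below, with $L=\lfloor\log(1/\delta)/(2C_1\delta)\rfloor$. Their rates are at most $C\delta$. The distance between their outputs is at most $\delta^{3/2}\log(1/\delta)$, and $L^{-1}\log L\le C\delta$. The conclusion follows from (8).

The theorem is thus reduced to the next three lemmas. □

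**Lemma A.3** Assume (A1) and (A2), and let $P,P'\in\mathcal P$ be $\delta$-close with $\delta\le1$. Then $\|P_N-P'_N\|\le C\delta\sqrt N$. Let $I,I'$ be intervals of length at most $N$, with $I'$ following $I$ after a gap of $g\ge2k$ sites. Then $\Gamma=P_{I\cup I'}-P_I\otimes P_{I'}$ and its analogue $\Gamma'$ satisfy
$$\|\Gamma\|\le C\gamma^g,\qquad\|\Gamma-\Gamma'\|\le C\gamma^{g/2}\delta\sqrt N.$$

**Proof of Lemma A.3** Write $\Gamma=P_I\otimes A\otimes F$. Here $A(x,\cdot)=T^{g+1}(x,\cdot)-\pi$ leads from the last term of $I$ to the first term of $I'$, and the kernel $F$ generates the rest of $I'$. By (4), the function $a(x)=\|A(x,\cdot)\|$ has $L^2(\pi)$ norm at most $C\gamma^g$, and so does its primed analogue. This bounds $\|\Gamma\|$. Moreover,
$$\Gamma-\Gamma'=(P_I-P'_I)\otimes A\otimes F+P'_I\otimes(A-A')\otimes F+P'_I\otimes A'\otimes(F-F').$$

The log likelihood ratios of the marginals and of the transitions are bounded by $2\delta$. Each therefore contributes at most $(e^{2\delta}-1)^2$ to a Kullback–Leibler divergence. By the chain rule, the Hellinger and total variation distances between $P_I$ and $P'_I$, and between $F(y,\cdot)$ and $F'(y,\cdot)$, are at most $C\delta\sqrt N$. This proves the first assertion. It also bounds the third term by $C\gamma^g\delta\sqrt N$. The first term has the same bound, because the Cauchy–Schwarz inequality gives
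$$\int a\,\mathrm d|P_I-P_I'|\le C\delta\sqrt N\Big(\int a^2\,\mathrm d(\pi+\pi')\Big)^{1/2}.$$

The second term has norm at most $C\|(T-\Pi)^{g+1}-(T'-\Pi')^{g+1}\|_{\rm HS}$. All operators are taken on $L^2(\pi)$, whose norm is equivalent to that of $L^2(\pi')$. This difference is the sum over $0\le i\le g$ of
$$(T'-\Pi')^i\big[(T-\Pi)-(T'-\Pi')\big](T-\Pi)^{g-i}.$$
The middle factor has operator norm at most $C\delta$, and one of the two exponents is at least $k$. By (3) and (4), the sum has Hilbert–Schmidt norm at most $C(g+1)\gamma^g\delta$. □

An operator on measures *acts on* an interval $I$ if it is given by a bounded signed kernel on $\mathcal F^I$ and leaves the other coordinates unchanged. Such an operator may use the clean values. The next lemma reproduces its effect on $P$ by signed replacements that do not use them.

**Lemma A.4** Assume (A1)–(A3). There is $\kappa>0$ with the following property. If $P\in\mathcal P$ and $D$ acts on a finite interval $I$, there are signed measures $h_A$ on $\mathcal F^A$, indexed by the finite intervals $A\supset I$, such that
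$$DP=\sum_Ah_A\otimes P_{A^c},\qquad\sum_Ae^{\kappa(|A|-|I|)}\|h_A\|\le C\|D\|.$$
The same holds for $P_L$, with $I\subset A\subset[1,L]$.

**Proof of Lemma A.4** The last assertion follows from the first by taking marginals.

*Step 1: a signed splitting.* Write $p=p_1$. By (A3) and the density bounds defining $\mathcal P$, there is $c\in(0,1-\gamma]$ such that $(\pi\otimes\pi)\{p<c\}\le1/64$ for all $P\in\mathcal P$. Let $\mathcal B$ be the integral operator with kernel
$$|p-c|=p-c+2(c-p)_+.$$
Then $\|\mathcal B-(T-c\Pi)\|\le c/4$, by the Hilbert–Schmidt bound. Also $(T-c\Pi)^j=(T^j-\Pi)+(1-c)^j\Pi$. The two terms act on orthogonal subspaces, so this operator has norm at most $2(1-c)^j$. Expanding $\mathcal B^j$ gives
$$\|\mathcal B^j\|\le2(1-c+2\cdot c/4)^j=2\lambda^j,\qquad\lambda=1-c/2.\tag{10}$$

Let $F_x$ be the law of $(S_1,S_2,\dots)$ given $S_0=x$, and let $P^+$ be the unconditional law. We have
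$$F_x=cP^++\int\big(p(x,y)-c\big)\,(\delta_y\otimes F_y)\,\pi(\mathrm dy),$$
where $\delta_y$ is the point mass at $y$. Iterating gives, for almost every $x$,
$$F_x=c\sum_{j\ge0}\beta_j(x)\otimes P^+,\qquad\beta_j(x)=\prod_{i=1}^j\big(p(y_{i-1},y_i)-c\big)\pi(\mathrm dy_i),\quad y_0=x.\tag{11}$$
Indeed, both $\beta_j(x)$ and the remainder after $j$ steps have norm $(\mathcal B^j1)(x)$, which is summable by (10). The same expansion holds for the past, with the adjoint of $\mathcal B$ and the unconditional law $P^-$.

*Step 2: detaching an interval.* Let $\zeta$ be a signed measure on $\mathcal F^A$, where $A=[l,r]$ and $|A|>k$. Suppose that the $(x_l,x_r)$-marginal of $|\zeta|$ has a density in $L^2(\pi\otimes\pi)$, and call its norm $s(\zeta)$. Let $\langle\zeta\rangle$ be the extension of $\zeta$ to $\mathbb Z$ obtained by running the chain forward from $x_r$ and backward from $x_l$. Note that $\|\langle\zeta\rangle\|\le s(\zeta)$.

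Use (11) at both ends. By (10) and the Cauchy–Schwarz inequality,
$$\langle\zeta\rangle=\sum_{i,j\ge0}P^-\otimes\zeta_{ij}\otimes P^+,\qquad\|\zeta_{ij}\|\le4\lambda^{i+j}s(\zeta),$$
where $\zeta_{ij}$ is a signed measure on the coordinates $A_{ij}=[l-i,r+j]$.

The law $P_{A_{ij}^c}$ has density $p_{|A_{ij}|+1}(x,y)$ with respect to $P^-\otimes P^+$, where $x,y$ are the coordinates adjacent to $A_{ij}$. Therefore
$$\langle\zeta\rangle=\sum_{i,j}\zeta_{ij}\otimes P_{A_{ij}^c}+\sum_{i,j}\langle\zeta'_{ij}\rangle,\qquad\zeta'_{ij}=\big(1-p_{|A_{ij}|+1}(x,y)\big)\,\pi(\mathrm dx)\otimes\zeta_{ij}\otimes\pi(\mathrm dy).\tag{12}$$
By (4), $s(\zeta'_{ij})\le C\gamma^{|A|}\|\zeta_{ij}\|$.

*Step 3: iteration.* Fix $\kappa>0$ with $e^\kappa\lambda<1$, and give $\zeta$ the weight $e^{\kappa|A|}s(\zeta)$. In (12), the sum $\sum e^{\kappa|A_{ij}|}\|\zeta_{ij}\|$ is at most $C$ times this weight. The total weight of the $\zeta'_{ij}$ is at most $C\gamma^{|A|}$ times it. Choose $N_0>k$ so that the last factor is at most $1/2$ when $|A|\ge N_0$.

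Apply (12) repeatedly to the remainder terms. Their intervals only grow, so their total weight is at least halved each time. Thus, if $|A|\ge N_0$,
$$\langle\zeta\rangle=\sum_{A'\supset A}h_{A'}\otimes P_{A'^c},\qquad\sum_{A'} e^{\kappa|A'|}\|h_{A'}\|\le Ce^{\kappa|A|}s(\zeta).$$
Finally, enlarge $I$ by $N_0$ sites on each side to obtain $A$, and take $\zeta=DP_A$. Since $D$ does not touch the endpoints of $A$, we have $DP=\langle\zeta\rangle$ and $s(\zeta)\le\|D\|\,\|p_{|A|-1}\|_2\le C\|D\|$. □

**Lemma A.5** Assume (A1)–(A3). There is $C_1$ such that, for all $\delta$-close $P,P'\in\mathcal P$ with $0<\delta\le1$ and all $L$, some schemes $G,G'$ on $[1,L]$ of rate at most $C_1\delta$ satisfy
$$\mathrm{TV}(GP_L,G'P_L')\le C_1\delta^3Le^{C_1\delta L}.$$

**Proof of Lemma A.5** *Step 1: local sums.* Consider sums $H=\sum_AH_A$ over the intervals $A\subset[1,L]$, where $H_A$ acts on $A$. Call $H$ *local* if, for each integer $q\ge0$,
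$$|H|_q=\max_t\sum_{A\ni t}|A|^q\|H_A\|$$
is bounded independently of $L,\delta,P,P'$. We need three facts.

(i) A local sum has norm at most $L|H|_0\le CL$.

(ii) The commutator of two local sums is local. Operators acting on disjoint intervals commute, and $|A\cup A'|\le|A||A'|$ for intersecting intervals. Hence $|[H,K]|_q\le4|H|_{q+1}|K|_{q+1}$.

(iii) For each local $N$ there are local $H^+,H^-$ with $(H^+-H^-)P_L=NP_L$, all of whose terms have the form $\nu\mapsto h\otimes\nu_{A^c}$ with $h\ge0$.

To prove (iii), apply Lemma A.4 to each $N_I$ and split the resulting measures $h_{I,A}$ into positive and negative parts. Since $|A|\le|I|(1+|A|-|I|)$, that lemma gives $\sum_A|A|^{q+2}\|h_{I,A}\|\le C_q|I|^{q+2}\|N_I\|$. If $A\supset I$ contains $t$, then $|A|\ge1+|t-\min I|$. Consequently,
$$\sum_I\sum_{A\ni t}|A|^q\|h_{I,A}\|\le C_q\sum_{i}(1+|t-i|)^{-2}\sum_{I:\,\min I=i}|I|^{q+2}\|N_I\|\le C_q'|N|_{q+2}.$$

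For $H^\pm$ as in (iii) and $s\geq0$, the operator $e^{sH^\pm}$ is a scheme multiplied by a scalar that is at least one. This scheme overwrites a Poisson number of independently chosen intervals. It hits a given site with probability at most $s|H^\pm|_0$.

*Step 2: cancellation to second order.* Let $D$ be multiplication by $\delta^{-1}\log(\mathrm dP'_L/\mathrm dP_L)$. This function is a sum of terms bounded by two, each depending on at most two adjacent coordinates. So $D$ is local, and $e^{\delta D}P_L=P'_L$. By (ii) and (iii), choose first $H^\pm$ and then $K^\pm$ such that the operators
$$\Omega_0=D-H^++H^-,\qquad\Omega_1=[H^-,D]-[H^+,H^-+D]-2K^++2K^-$$
satisfy $\Omega_0P_L=\Omega_1P_L=0$. For $0\le s\le1$, put
$$U(s)=e^{-sH^+}e^{-s^2K^+}e^{s^2K^-}e^{sH^-}e^{sD}.$$
We claim that
$$U(s)^{-1}\frac{\mathrm dU}{\mathrm ds}(s)=\Omega_0+s\Omega_1+O\big(s^2Le^{CsL}\big)\tag{13}$$
in operator norm.

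The left side is the sum of $-H^+$, $-2sK^+$, $2sK^-$, $H^-$ and $D$, each conjugated by the factors to its right in $U(s)$. For local $N,M$, facts (i) and (ii) give $\|[N,M]\|\le CL$ and $\|[[N,M],M]\|\le CL$. Taylor's formula then gives
$$e^{-aM}Ne^{aM}=N+O\big(|a|Le^{C|a|L}\big),\qquad e^{-aM}Ne^{aM}=N+a[N,M]+O\big(a^2Le^{C|a|L}\big).$$
Hence expressions $N_0+sN_1+O(s^2Le^{CsL})$, with $N_0,N_1$ local, keep this form under each of our conjugations. When $a=s$, the coefficient $N_1$ increases by $[N_0,M]$. When $a=\pm s^2$, both coefficients are unchanged. Adding the five terms proves (13).

Since $\Omega_0$ and $\Omega_1$ annihilate $P_L$, and $\|U(s)\|\le e^{CsL}$, integration gives $\|U(\delta)P_L-P_L\|\le C\delta^3Le^{C\delta L}$. Multiplying on the left by $e^{\delta^2K^+}e^{\delta H^+}$, we obtain
$$\big\|e^{\delta^2K^-}e^{\delta H^-}P'_L-e^{\delta^2K^+}e^{\delta H^+}P_L\big\|\le C\delta^3Le^{C\delta L}.$$
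The two measures are $a'G'P'_L$ and $aGP_L$, with scalars $a,a'\ge1$ and schemes $G,G'$ of rate at most $C\delta$. Comparing total masses bounds $|a-a'|$ by the right side. Therefore $\|GP_L-G'P'_L\|$ is at most twice that side. □

**Proof of Theorem 4.4** The error is at most one, so we may assume $\varepsilon\le1/100$ and $n\ge400$. For a nonrandom contamination, the set of breaks is almost surely nonrandom. So are $L$ and the set of kept blocks. There are at most $2\varepsilon n$ breaks. With $N=\lfloor n/L\rfloor$, it follows that
$$2\le L\le\sqrt n/10,\qquad N\ge n/(2L),\qquad\ell^{-1}\le C(\varepsilon+n^{-1/2}).\tag{14}$$
At most $\widehat qn\le N/5$ blocks are discarded. At most $\varepsilon n/L\le2\varepsilon N$ of the kept blocks consist of outliers, and the others are clean.

On a clean block, $Z_b$ has mean $\bar z=\sqrt\ell\,Qf$ and, by (3), bounded variance. Choose $C_2$ such that $\Pr(|Z_b-\bar z|>C_2)\le1/10$. Again by (3), the average over the clean blocks of a function of $Z_b$ bounded by one has variance at most $C/N$. So, outside an event of probability $C/N\le Cn^{-1/2}$, at most a fifth of the clean blocks have $|Z_b-\bar z|>C_2$. We work outside this event. Then $|M-\bar z|\le C_2$.

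Let $\varphi(v)=\mathrm Ee^{iv(Z_b-\bar z)}$ for a clean block. For $v\in\{u,2u\}$,
$$\big|\widehat\varphi(v)-e^{iv(\bar z-M)}\varphi(v)\big|\le5\varepsilon+\xi,\qquad\mathrm E\xi^2\le C/N,$$
where $\xi$ is the sum of the absolute sampling errors of the clean blocks at the two frequencies. By Lemma A.6 below, for $|v|\le z_0/2$ we have $\varphi(v)=e^{\chi(v)}$, with
$$|\chi(v)|\le Cv^2,\qquad\operatorname{Im}\chi(v)=-\kappa_3\ell^{-3/2}v^3+O(\ell^{-3/2}).$$

Choose $u\le z_0/4$ so small that $\zeta_v=iv(\bar z-M)+\chi(v)$ has modulus at most one for $v=u,2u$. For $|\zeta|\le1$ and every complex $w$, we have $|\operatorname{Arg}w-\operatorname{Im}\zeta|\le C|w-e^\zeta|$. The cubic terms cancel in
$$8\operatorname{Im}\zeta_u-\operatorname{Im}\zeta_{2u}=6u(\bar z-M)+O(\ell^{-3/2}).$$
Therefore
$$|\widehat Q_nf-Qf|\le C\ell^{-1/2}\big(\varepsilon+\xi+\ell^{-3/2}\big).$$
By (14), $\varepsilon\ell^{-1/2}+\ell^{-2}\le C(\varepsilon^{3/2}+n^{-1/2})$ and $\ell^{-1/2}\mathrm E\xi\le Cn^{-1/2}$. This gives the result. All constants depend only on $m$. □

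**Lemma A.6** Let $\Sigma=\sum_{t=1}^\ell\big(f(S_t,S_{t+1})-Qf\big)$, with $0\le f\le1$. Under (A1), there is $z_0>0$, depending only on $m$, such that for $P\in\mathcal P$ and complex $|z|<z_0$,
$$\mathrm Ee^{z\Sigma}=\exp\Big(\sum_{j\ge2}\kappa_jz^j\Big),\qquad\kappa_j\in\mathbb R,\quad|\kappa_j|\le2\ell z_0^{1-j}.$$

**Proof of Lemma A.6** Let $T_z$ have kernel $e^{z(f(x,y)-Qf)}T(x,\mathrm dy)$, so that $\mathrm Ee^{z\Sigma}=\pi T_z^\ell1$. Define $z_0$ by $e^{mz_0}=9/8$. Then $\|T_z^j-T^j\|\le1/8$ for $j\le m$ and $|z|<z_0$.

Let $\mathcal K$ be the set of complex $g\in L^2(\pi)$ with $\pi g\ne0$ and $\|g-\pi g\|_2\le|\pi g|$. For $g\in\mathcal K$ we have $\|g\|_2\le2|\pi g|$. Hence
$$|\pi T_z^jg|\ge\tfrac34|\pi g|\quad(j\le m),\qquad\|T_z^mg-\pi T_z^mg\|_2\le\big(\tfrac12+\tfrac14\big)|\pi g|.$$
So $T_z^m$ preserves $\mathcal K$, which contains the constant one, and $\pi T_z^\ell1\ne0$.

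Thus $\log\mathrm Ee^{z\Sigma}$ is analytic in $|z|<z_0$. It vanishes at zero together with its derivative, and its real part is at most $\ell z_0$. Carathéodory's coefficient inequality gives the bound on $\kappa_j$. □

**Proof of Corollary 5.1** For jointly Gaussian elements, the maximal correlation equals the maximal linear correlation (Janson, 1997, Chapter 10). Hence $\|T^j-\Pi\|=\|R^j\|$, which proves the first assertion.

By the Feldman–Hájek theorem (Bogachev, 1998), $P^0_{(j)}$ and $\pi\otimes\pi$ are equivalent if $R^j$ is Hilbert–Schmidt with norm less than one, and singular otherwise. In the equivalent case, Mehler's formula gives $\|p_j\|_2^2=\prod_i(1-r_i^2)^{-1}<\infty$, where the $r_i$ are the singular values of $R^j$. If one power of $R$ is Hilbert–Schmidt, all sufficiently high powers are Hilbert–Schmidt with norm less than one. The three cases therefore satisfy the hypotheses of the three parts of Theorem 4.2. □

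**Proof of Corollary 6.1** We verify (A6-i), and then (A6-ii) under (A2). By equivariance, we may work with the conditional law $F_{P,x}$ of $e=(Y-r(X))/\varsigma(X)$ given $X=x$.

The density of $F_{P,x}$ is within a factor $e^{2\eta}$ of the reference density. Therefore its median $a_0$ and its M-location lie in a fixed compact interval, and its MAD $s_0$ lies in a fixed compact subset of $(0,\infty)$. They are obtained by solving successively
$$F(a)=\tfrac12,\qquad F(a_0+s)-F(a_0-s)=\tfrac12,\qquad\int\psi\big((y-a)/s_0\big)\,\mathrm dF(y)=0.$$
On these compact sets, each left side is monotone in its unknown, with slope bounded away from zero. It is Lipschitz in the parameter found before it, and in $F$ for total variation. So all three solutions are Lipschitz in $F$. Since $\varsigma$ is bounded and
$$\int\mathrm{TV}(F_{P,x},F_{P',x})\,\mu(\mathrm dx)\le2e^\eta\,\mathrm{TV}(Q,Q'),$$
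hypothesis (A6-i) follows.

Assume (A2), and let $s_e$ be the MAD of $e$ under $P^0$. For $P^*\in\mathcal P$, put $Q_\lambda=(1-\lambda)Q^0+\lambda Q^*$. The conditional median $a_\lambda(x)$ and MAD $s_\lambda(x)$ of $e$ under $Q_\lambda$ satisfy $a_\lambda=O(\lambda)$ and $s_\lambda=s_e+O(\lambda)$, uniformly in $x$.

If $\theta_P$ were constant on $\mathcal P$, it would equal $r$. By symmetry under $Q^0$, we would have
$$0=Q_\lambda\psi\big(e/s_\lambda(X)\big)=\lambda\,Q^*\psi\big(e/s_\lambda(X)\big).$$
Letting $\lambda\to0$ gives $Q^*f=0$ for $f=\psi(e/s_e)$.

If $\sigma_P$ were constant, then $Q_\lambda\{|e-a_\lambda(X)|\le s_e\}=1/2$. By symmetry, this event has probability $1/2+o(\lambda)$ under $Q^0$. Letting $\lambda\to0$ gives $Q^*f=0$ for $f=\mathbb 1\{|e|\le s_e\}-1/2$.

In either case the equality holds for every $P^*\in\mathcal P$, which contradicts the next lemma. □

**Lemma A.7** Assume (A1) and (A2). If $f$ is bounded, $\mathrm E_{P^0}[f(S_0,S_1)\mid S_0]=0$ and $Q^0f^2>0$, then $Q^*f\ne0$ for some $P^*\in\mathcal P$.

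**Proof of Lemma A.7** Let $\mathcal N$ be the closure in $L^1(Q^0)$ of the functions $c+g(y)-g(x)$, with $c$ constant and $g$ bounded. Suppose that $f\in\mathcal N$. As $Q^0f=0$, there are $g_i$ such that, for every $N$,
$$g_i(S_N)-g_i(S_0)\longrightarrow\Sigma_N=\sum_{t=0}^{N-1}f(S_t,S_{t+1})\quad\text{in }L^1(P^0).$$
By (4), there is $N_1$ with $\mathrm{TV}(P^0_{(N)},P^0_{(N_1)})\le1/2$ for all $N\ge N_1$. Total variation is lower semicontinuous under weak convergence, so the laws of $\Sigma_N$ and $\Sigma_{N_1}$ are also within $1/2$. Hence $\Pr(|\Sigma_N|\le N_1\|f\|_\infty)\ge1/2$ for all $N\ge N_1$. But the summands are stationary ergodic martingale differences, so $\Sigma_N/\sqrt N$ has a normal limit with variance $Q^0f^2>0$ (Billingsley, 1961). This is a contradiction.

Thus $f\notin\mathcal N$. By the Hahn–Banach theorem, some bounded function $w$ annihilates $\mathcal N$ and satisfies $Q^0(wf)\ne0$. For small $\lambda>0$, the measure $Q^*=(1+\lambda w)Q^0$ is a probability with equal marginals. It defines a member of $\mathcal P$ with $Q^*f\ne0$. □
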